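# Online Scheduling via Noisy Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine weights are a compact prediction for online makespan minimization with restricted assignments. Known guarantees for them are logarithmic in $\eta$, the largest multiplicative error over the $m$ machines. A learned model errs on every machine, however, and the largest of $m$ errors is far from typical. With independent Gaussian noise on the log-weights, $\log\eta$ has order $\sqrt{\log m}$. With Laplace noise it has order $\log m$, a ratio achievable without predictions.

We ask what the weights are worth when their errors are independent. We show that the maximum error can then be replaced by the mean error, or by any fractional moment, at an additive cost of order $\log\log m$. In both examples above the optimal competitive ratio is $\Theta(\log\log m)$.

More generally, if the log-errors have tail $e^{1-\psi(t)}$ and magnitude at most $D$, our algorithm has ratio $O(\int_0^D dt/\psi(t)+\log D+\log\log m)$. It assigns jobs integrally by a single sampling rule. For $D=\ln m$ we give a nearly matching lower bound for every tail, and we obtain tight bounds for four standard noise models.

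## 1 Introduction

The guarantee of a learning-augmented algorithm is stated in terms of an error measure, and it is useful only if that measure is small for the predictors one can build. Here we revisit the error measure for one of the basic problems of the area.

In makespan minimization with restricted assignments, each arriving job must be placed at once on one of a given subset of $m$ machines, so as to keep the largest load small. The optimal competitive ratio is $\Theta(\log m)$ [3]. Lattanzi, Lavastida, Moseley and Vassilvitskii [10] showed that every instance has *good weights* $w_1,\dots,w_m$: splitting each job in proportion to the weights of its machines is nearly optimal. Given predictions $\hat w$, let
$$\eta_i=\max\{\hat w_i/w_i,\ w_i/\hat w_i\},\qquad \eta=\max_i\eta_i .$$
They gave an $O(\log\eta)$-competitive fractional algorithm, and this dependence on $\eta$ is tight [5].

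To obtain $\hat w$, Lattanzi et al. propose regression on machine features. The usual model for regression residuals is independent noise. Under that model $\eta$ grows with the number of machines, even if the accuracy on each machine stays the same. Does the schedule really get worse at that rate?

Our first result is that it does not.

**Theorem 1.1.** (Corollary 3.1 restated) *Let $w$ be good weights. Suppose the errors $\eta_i$ are independent and $\mathbb E[\eta_i^s]\le\bar\eta^{\,s}$ for all $i$, where $0<s\le1$. There is a randomized online algorithm that assigns jobs integrally and, with high probability, has makespan $O(\log\bar\eta+s^{-1}\log\log m)\cdot\mathrm{OPT}$.*

The jobs remain adversarial, and their order may depend on the noise and on the algorithm's earlier choices. Averaging does not explain the theorem. A job may have only two machines, each machine keeps its error for the whole run, and one overloaded machine determines the objective.

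Theorem 1.1 is a special case of a bound for arbitrary tails. Throughout, $\psi$ is nondecreasing and $\psi(0)=1$.

**Theorem 1.2.** (Theorem 3.1 restated) *Suppose the $\eta_i$ are independent, $\Pr[\ln\eta_i\ge t]\le e^{1-\psi(t)}$ for all $t\ge0$, and $\ln\eta_i\le D$, where $D\ge1$. There is an integral online algorithm whose competitive ratio is, with high probability,*
$$O\Big(\int_0^D\frac{dt}{\psi(t)}+\log D+\log\log m\Big).$$
*If an adversary may also overwrite $b\geq 1$ predictions, subject to $\ln\eta_i\le D$, the bound grows by an additive $O(\log b)$.*

For errors bounded by $\eta$ the integral is $\ln\eta$. In general, each unit of log-error is discounted by the logarithm of how rarely it occurs. The integral is close to the truth for every tail.

**Theorem 1.3.** (Theorem 6.1 restated) *Fix $\psi$ and let $I=\int_0^{\ln m}dt/\psi(t)$. There is independent noise as in Theorem 1.2, with $D=\ln m$, under which every randomized fractional algorithm has competitive ratio at least $\Omega(I/\log(2+I))-O(\log\log m)$.*

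For standard noise models our bounds match.

**Corollary 1.1.** *For independent noise of the following kinds, the optimal competitive ratio is as shown, for both fractional and integral assignments. In the last two rows the weights are promised to lie in $[1,m]$.*

| Noise in $\ln\hat w_i$ | Fractional bound from [10] | Optimal ratio |
|---|---|---|
| Gaussian, deviation $1\le\sigma\le\ln m$ | $O(\min\{\sigma\sqrt{\log m},\log m\})$ | $\Theta(\sigma+\log\log m)$ |
| Laplace, scale $1\le\sigma\le\sqrt{\ln m}$ | $O(\log m)$ | $\Theta(\sigma\log\log m)$ |
| Density $\propto\exp(-\lvert t\rvert^\beta)$, fixed $0<\beta<1$ | $O(\log m)$ | $\Theta(\log^{1-\beta}m)$ |
| Arbitrary with probability $\varepsilon$, otherwise zero; $m^{-1/\ln\ln m}\le\varepsilon\le1/\ln m$ | $O(\log m)$ | $\Theta(\log m/\log(1/\varepsilon))$ |

The third row shows why Theorem 1.1 needs a moment condition. At $\beta=1$ the ratio is $\Theta(\log\log m)$. For every $\beta<1$, where $\eta_i$ has no finite moment, it is a power of $\log m$.

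### 1.1 Related Work

The closest work is [10], which builds on the proportional allocations of Agrawal et al. [1]. It also rounds fractional assignments online at a loss of $O((\log\log m)^3)$, which Li and Xian [12] improved to the optimal $O(\log\log m/\log\log\log m)$. Cohen and Panigrahi [5] extended weights to general allocation problems and proved that the $\log\eta$ bound is tight. Lavastida et al. [11] studied learning weights from sample instances, and Dinitz et al. [6] studied competing with several predicted weight vectors. To our knowledge, earlier bounds in terms of the error in the weights all use the worst machine.

Gupta et al. [7] study other online problems with predictions that are independently correct with some probability. Ratios of order $\log\log m$ also arise when the *jobs* are random, as in balanced allocations [2] and i.i.d. graph balancing [4]. Our jobs are worst case.

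Witness trees are a standard tool for balanced allocations; see Vöcking [14]. To keep the machines in a tree distinct we use a distribution from the Lovász Local Lemma, as analyzed by Haeupler, Saha and Srinivasan [8]. We prove the case we need by an induction in the style of Rosenfeld [13]. The tournament in our first lower bound is a variant of the instance of Azar, Naor and Rom [3].

## 2 Preliminaries

### 2.1 Problem Definition and Notation

There are $m$ machines, with $m$ sufficiently large, and a finite set of jobs. Job $j$ has size $p_j>0$ and a nonempty neighborhood $N(j)\subseteq[m]$. We write $\mathrm{OPT}$ for the optimal integral makespan. Positive weights $w$ define the fractional assignment
$$x_{ij}=\frac{w_i}{\sum_{k\in N(j)}w_k}\quad\text{for }i\in N(j),\qquad x_{ij}=0\quad\text{otherwise.}$$
We call $w$ **$T$-feasible** if $\sum_jp_jx_{ij}\le T$ for all $i$ and $p_j\le T$ for all $j$. We call it **good** if it is $4\,\mathrm{OPT}$-feasible.

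The adversary fixes the job set and $w$ before the noise is drawn. In our upper bounds it may then choose the arrival order adaptively, and may withhold jobs. Our lower bounds use a fixed order. The optimal competitive ratio refers to expected makespan. "With high probability" means with probability $1-O(m^{-3})$.

### 2.2 Noisy Predictions

Before any job arrives, the algorithm receives $\hat w_i=w_ie^{\xi_i}$ for each machine $i$.

**Definition 2.1.** *A **profile** is a nondecreasing function $\psi:[0,\infty)\to[1,\infty]$ with $\psi(0)=1$. The errors are **$(\psi,b)$-bounded** if there are independent random variables $X_1,\dots,X_m\ge0$ such that*
$$\Pr[X_i\ge t]\le e^{1-\psi(t)}\quad\text{for all }t\ge0,$$
*and $|\xi_i|\le X_i$ for all but at most $b$ machines.*

Subject to this, an adversary may choose $\xi$ after seeing $X$. The errors need not be unbiased or identically distributed. The algorithm's coins are independent of $(X,\xi)$.

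**Technical Assumptions.** The algorithm knows $T$, $\psi$, $b$, and a number $D\ge1$ that bounds all $|\xi_i|$ with high probability. For light tails and $b=0$, a union bound supplies $D$. Otherwise, if the weights are known to lie in $[1,e^D]$, we clip the predictions to this interval, which only decreases the errors. Appendix B shows that good weights with $D=O(\log^2m)$ always exist. It also shows how to guess $T$, or the parameters in Theorem 1.1.

### 2.3 Two Effects of Noise

The algorithm of [10] halves the weight of a machine each time that machine gains load $2T$. A sharper analysis of this rule cannot give Theorem 1.1.

Take $\Theta(\sqrt m)$ disjoint stars. Each has a center of weight $1$ and $n=\Theta(\sqrt m)$ leaves of weight $n$, and each edge is a unit job. These weights are $1$-feasible. Under standard Gaussian noise, with high probability some center has $\xi_i\ge t:=\frac12\sqrt{\ln m}$ while at least half of its leaves have nonpositive error. As long as this center has weight at least $e^{t/2}$, it receives an $e^{t/2}/(2n)$ share or more of each of their jobs. So either its load reaches $e^{t/2}/4$, or it is halved $\Omega(t)$ times. In both cases its load is $\Omega(\sqrt{\log m})$. Rare overestimates must be corrected faster.

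Underestimates matter too. Under Laplace noise of scale $2$, about $\sqrt n$ leaves of a typical star look lighter than the center, and their jobs are drawn to it. This suggests offering some work even to machines that look far too light.

## 3 An Online Algorithm via Penalized Weights

Our algorithm starts each machine with a weight far above its prediction and lowers the weight as the machine fills. The steps are short near the prediction, where the true weight is likely to be. They are long where it is unlikely to be.

Define a grid by $t_0=0$, $\delta_0=1/8$, $t_{h+1}=t_h+\delta_h$, and, for $h\ge1$,
$$\delta_h=\begin{cases}\min\{2\delta_{h-1},\ \psi(t_h)/8\}&\text{if }t_h\le D,\\ 2\delta_{h-1}&\text{otherwise.}\end{cases}$$
Put $t_{-h}=-t_h$. Let $M=(2b+1)D+\ln m$, and let $K$ be the least index with $t_K\ge M$.

**Algorithm 1** Penalized Sampling

1. Give each machine $i$ the level $h_i=-K$ and a counter equal to $0$.
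2. When job $j$ arrives, assign it to $i\in N(j)$ with probability $\pi_{ij}$ proportional to $\hat w_i\exp(-t_{h_i})$. Add $p_j$ to the counter of $i$.
3. If this counter is now at least $64T$, machine $i$ has *completed* its level. If $h_i=K$, stop and report failure. Otherwise increase $h_i$ by one and reset the counter to $0$.

After a failure, the remaining jobs can be passed to the deterministic $O(\log m)$-competitive algorithm of [3].

**Theorem 3.1.** *Let $w$ be $T$-feasible and let the errors be $(\psi,b)$-bounded. Every load in Algorithm 1 is at most*
$$O\Big(\int_0^D\frac{dt}{\psi(t)}+\log(D+b+\log m)\Big)\cdot T.$$
*The probability that $\max_i|\xi_i|\le D$ and the algorithm fails is at most $m^{-3}$.*

A machine receives at most $65T$ at each of $2K+1$ levels, so the load bound follows from the next lemma. The failure bound is proved in Section 5.

**Lemma 3.1.** *For $h\ge1$ we have $\delta_{h-1}\le\delta_h\le2\delta_{h-1}\le2t_h$. Moreover,*
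$$K\le1+\log_2(16M)+16\int_0^D\frac{dt}{\psi(t)}.$$

*Proof.* If $t_h\le D$ then $\delta_{h-1}\le\psi(t_{h-1})/8\le\psi(t_h)/8$, so $\delta_h\ge\delta_{h-1}$. The rest of the first claim is immediate.

Now consider $1\le h\le K-1$. Since $\delta_{K-1}\le2t_{K-1}<2M$, at most $\log_2(16M)$ of these indices have $\delta_h=2\delta_{h-1}$. Every other index has $t_h\le D$ and $\psi(t_h)=8\delta_h\le16\delta_{h-1}$. The interval $[t_{h-1},t_h]$ then contributes at least $1/16$ to the integral. ∎

**Corollary 3.1.** *If the $\eta_i$ are independent and $\mathbb E[\eta_i^s]\le\bar\eta^{\,s}$ with $0<s\le1$, then with high probability Algorithm 1 assigns all jobs with makespan $O(\log\bar\eta+s^{-1}\log\log m)\cdot T$.*

*Proof.* By Markov's inequality the errors are $(\psi,0)$-bounded for $\psi(t)=1+s\max\{0,t-\ln\bar\eta\}$. Let $D=\ln\bar\eta+4s^{-1}\ln m$. Then $\Pr[\max_i|\xi_i|>D]\le m^{-3}$, and the integral equals $\ln\bar\eta+s^{-1}\ln(1+4\ln m)$. ∎

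**Remark 3.1.** The analysis uses only that $x$ is a fixed fractional assignment and that $\pi_{ij}\propto x_{ij}\exp(\xi_i-t_{h_i})$. With $\xi=0$, the same rule therefore rounds any fractional restricted assignment online with loss $O(\log\log m)$. This is within a $\log\log\log m$ factor of the optimal loss in [12].

## 4 Analysis Overview

Call $t_{h_i}-\xi_i$ the *excess* of machine $i$, and call the machine *hot* if its excess is positive. A hot machine is sampled with less than its true weight. If no other machine is hot, it receives job $j$ with probability at most $x_{ij}$, so it is unlikely to collect volume $64T$. To complete a level, it needs either bad luck or other hot machines that shed their jobs.

We trace a failure backwards. For each hot machine we pick four jobs from its last completed level. For each job we pick a machine that shed it. This produces a tree.

In the probability of the tree, a hot machine appears once as a cause, with a factor $e^{\text{excess}}$. It appears four times as a recipient, each with a factor $e^{-\text{excess}}$ evaluated one level earlier. Since steps at most double, the product is small except near the step at which the machine turns hot. There it is at most $e^{\psi(|\xi_i|)/2}$, which has constant expectation whatever the profile.

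To multiply these expectations, all machines in the tree must be distinct. A hot machine has received volume $64T$, while no machine has more than $T$ to shed. This slack lets us avoid repetitions and still leave many possible trees. The abundance of trees then pays for the union bound, with no dependence on degrees or on the number of jobs.

## 5 Analysis of the Algorithm

Scale the sizes so that $T=1$. Until the last step we condition on $(X,\xi)$ and assume $\max_i|\xi_i|\le D$.

### 5.1 Witness Trees

**Definition 5.1.** *A **witness tree** $\tau$ is a finite ordered rooted tree in which the root is internal and each internal node has four children. It is labeled as follows.*

- *The nodes $v$ carry distinct machines $i(v)$.*
- *The edges carry distinct jobs.*
- *Each internal node carries a level $g(v)$. At the root $g(v)=K$, and elsewhere $-K\le g(v)<K$.*

Write $(v,j,u)$ for an edge with job $j$ from $v$ to its child $u$. The **mass** of $\tau$ is
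$$W(\tau)=\prod_{(v,j,u)}\frac{p_j\,x_{i(u)j}}{16}.$$
For an internal node put $c_v=t_{g(v)}-\xi_{i(v)}$. For a non-root internal node put $a_v=t_{g(v)+1}-\xi_{i(v)}$, and for a leaf put $a_v=0$.

The tree is **consistent** if $a_v>0$ at every non-root internal node. A consistent tree **occurs** in a run if, for each edge $(v,j,u)$, job $j$ is assigned to $i(v)$ and
$$\pi_{i(v)j}\le2x_{i(v)j}\,e^{a_u-c_v}.\tag{5.1}$$

### 5.2 Witnesses of a Failed Run

**Lemma 5.1.** *In every run that fails, the trees that occur have total mass at least $1$.*

*Proof.* Fix the run. Let $r$ be the machine that completed level $K$. Let $h_i$ denote the final levels, put $y_i=t_{h_i}-\xi_i$, and call $i$ hot if $y_i>0$.

Since $t_K>D$, machine $r$ is hot and no machine at level $-K$ is hot. Thus each hot machine has a last completed level $g_i$, namely $g_r=K$ and $g_i=h_i-1$ for $i\ne r$. Let $J_i$ be the set of jobs it received at that level. These sets are disjoint, and each has total size at least $64$.

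For $j\in J_i$, let $\mu_j$ be a median of $y_k$ when $k$ is drawn with probabilities $x_{kj}$. Let $U_j=\{k\in N(j):y_k\ge\mu_j\}$, so that $\sum_{k\in U_j}x_{kj}\ge1/2$. When $j$ arrived, machine $i$ was at level $g_i$ and no machine was above its final level. Also $\sum_lx_{lj}e^{-y_l}\ge\frac12e^{-\mu_j}$. Hence, for every $k\in U_j$,
$$\pi_{ij}\le\frac{x_{ij}\exp(\xi_i-t_{g_i})}{\sum_lx_{lj}e^{-y_l}}\le2x_{ij}\exp\big(y_k-(t_{g_i}-\xi_i)\big).\tag{5.2}$$

We now perform an auxiliary random experiment. Give each hot machine $i$ four ordered *slots*. Each slot independently draws a job $j\in J_i$ with probability proportional to $p_j$. It then draws a machine $k\in U_j$ with probability proportional to $x_{kj}$. A slot draws the pair $(j,k)$ with probability at most $p_jx_{kj}/32$. Feasibility of $x$ and disjointness of the sets $J_i$ give three bounds:

- A given slot draws $r$ with probability at most $1/32$.
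- The expected number of slots that draw a given machine is at most $4/32$.
- The expected number of slots that draw a given job is at most $4/64$.

Two slots *clash* if they draw the same job or the same machine. By the last two bounds, every slot $\alpha$ satisfies
$$\sum_{\alpha'\ne\alpha}\Pr[\alpha,\alpha'\text{ clash}]\le\frac3{16}.$$
A set $A$ of slots is *clean* if no two of them clash and none draws $r$. Let $Z(A)$ be the probability that $A$ is clean. We claim that
$$Z(A\cup\{\alpha\})\ge Z(A)/2\quad\text{for all }\alpha\notin A.\tag{5.3}$$
Indeed, by independence and induction on $|A|$,
$$\begin{aligned}
Z(A\cup\{\alpha\})&\ge Z(A)-\frac{Z(A)}{32}-\sum_{\alpha'\in A}\Pr[\alpha,\alpha'\text{ clash}]\,Z(A\setminus\{\alpha'\})\\
&\ge\Big(1-\frac1{32}-2\cdot\frac3{16}\Big)Z(A)\ \ge\ \frac{Z(A)}2.
\end{aligned}$$

Condition on the set $\mathcal A$ of all slots being clean. Prescribe pairs $(j,k)$ for the slots in some set $S$. By (5.3), the conditional probability that these pairs are drawn is at most
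$$\frac{Z(\mathcal A\setminus S)}{Z(\mathcal A)}\prod_S\frac{p_jx_{kj}}{32}\le\prod_S\frac{p_jx_{kj}}{16}.\tag{5.4}$$

View each slot as an arc from its owner to the machine it drew, labeled by the job it drew. Then $r$ has in-degree zero and all other machines have in-degree at most one. So the part reachable from $r$ is a tree with distinct machines and distinct jobs. Its internal nodes are exactly its hot machines, and we label each with $g_i$.

A non-root internal node $v$ has $a_v=y_{i(v)}>0$, and a leaf has $a_v=0\ge y_{i(v)}$. By (5.2), the tree is consistent and occurs. The experiment thus always produces a tree that occurs. By (5.4), it produces any particular $\tau$ with probability at most $W(\tau)$. ∎

### 5.3 The Probability of a Witness

**Lemma 5.2.** *A consistent tree occurs with probability at most*
$$e^{-4(t_K-D)}\prod_{(v,j,u)}2x_{i(v)j}\prod_{v\text{ internal, non-root}}e^{a_v-4c_v}.$$

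*Proof.* For an edge with job $j$, let $q_j$ be the right side of (5.1). We may assume $q_j>0$. Let $E_j$ be the event that $j$ is assigned to $i(v)$ and (5.1) holds. Given the history up to the arrival of $j$, this event has probability at most $q_j$.

The product of $\mathbf 1[E_j]/q_j$ over the tree's jobs that have arrived is therefore a nonnegative supermartingale starting at $1$, even under an adaptive order. So all the events hold with probability at most $\prod_jq_j$.

In this product each non-root node contributes $e^{a_v}$ once, and each internal node contributes $e^{-c_v}$ four times. At the root, $c_v\ge t_K-D$. ∎

Summing the factor of one node over its possible levels gives
$$F(\xi)=\sum_{\substack{-K\le g<K\\ t_{g+1}>\xi}}\exp\big((t_{g+1}-\xi)-4(t_g-\xi)\big).$$

**Lemma 5.3.** *If $|\xi|\le D$, then $F(\xi)\le10\min\{e^{\psi(|\xi|)/2},\,e^{8D}\}$.*

*Proof.* Let $\Delta_g=t_{g+1}-t_g$. The exponent of term $g$ is $\Delta_g-3(t_g-\xi)$. By Lemma 3.1 and the symmetry of the grid, $\Delta_g\ge1/8$ and $\Delta_{g+1}\le2\Delta_g$ for all $g$, including negative $g$.

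The sum starts at the index $f$ with $t_f\le\xi<t_{f+1}$. The exponent is at most $4\Delta_f$ for $g=f$, and at most $2\Delta_f$ for $g=f+1$. For $g\ge f+2$ we have $t_g-\xi\ge\Delta_{g-1}\ge\Delta_g/2$, so the exponent is at most $-(t_g-\xi)\le-(g-f-1)/8$. Hence
$$F(\xi)\le2e^{4\Delta_f}+\sum_{n\ge1}e^{-n/8}\le10e^{4\Delta_f}.$$
Finally, $\Delta_f=\delta_h$ for some $h\ge0$ with $t_h\le|\xi|\le D$. Therefore $\Delta_f\le\psi(|\xi|)/8$ and $\Delta_f\le2D$. ∎

### 5.4 Proof of Theorem 3.1

By Lemma 5.1, the conditional failure probability is at most $\sum_\tau W(\tau)\Pr[\tau\text{ occurs}]$. Apply Lemma 5.2, and sum over the level labels using Lemma 5.3.

The machines in a tree are distinct, so at most $b$ of its nodes violate $|\xi_i|\le X_i$. Together they cost an extra factor of at most $e^{8Db}$. By the choice of $M$, we have $e^{8Db}e^{-4(t_K-D)}\le m^{-4}$. The conditional failure probability is thus at most
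$$m^{-4}\sum\ \prod_{(v,j,u)}\frac{p_j\,x_{i(v)j}\,x_{i(u)j}}{8}\prod_{v\text{ internal, non-root}}10\,e^{\psi(X_{i(v)})/2},\tag{5.5}$$
where the sum is over witness trees without level labels.

This bound depends only on $X$, and we now take its expectation. Definition 2.1 and the monotonicity of $\psi$ give $\Pr[\psi(X_i)>y]\le e^{1-y}$. Hence $\mathbb E[10e^{\psi(X_i)/2}]\le20\sqrt e<33$. The machines in a tree are distinct and the $X_i$ are independent. So in a tree with $n$ internal nodes, the last product has expectation at most $33^n$.

It remains to sum the edge factors, and for this we drop the distinctness requirement. For every parent machine $i$,
$$\sum_j\sum_k\frac{p_jx_{ij}x_{kj}}8=\frac18\sum_jp_jx_{ij}\le\frac18 .$$
Summing from the leaves upward, a fixed shape with $n$ internal nodes and a fixed root machine contributes at most $8^{-4n}$. There are $m$ root machines. There are at most $16^n$ shapes, since a shape is determined by which children of each internal node are internal. The expectation of (5.5) is therefore at most
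$$m^{-3}\sum_{n\ge1}\Big(\frac{16\cdot33}{8^4}\Big)^n\le m^{-3}.\qquad∎$$

## 6 Lower Bounds for Noisy Weights

All instances in this section have unit jobs, $\mathrm{OPT}=1$, and good weights in $[1,m]$. Unused machines have weight $1$. Let $R$ be the optimal ratio of a randomized fractional algorithm. We use random instances, so each bound holds for some fixed instance by averaging.

Suppose each $\ln\hat w_i$ is drawn independently from a law $P_z$ that depends only on $z=\ln w_i$. For a profile $\varphi$, call the noise **$\varphi$-masking** if there is a single probability law $\nu$ with
$$P_z\ge e^{-\varphi(z)}\nu\quad\text{for all }z\in[0,\ln m].$$
For example, let $\hat w_i=1$ with probability $e^{-\varphi(\ln w_i)}$, and let $\hat w_i=w_i$ otherwise. This noise is both $\varphi$-masking and $(\varphi,0)$-bounded. So the next theorem implies Theorem 1.3.

**Theorem 6.1.** *For $\varphi$-masking noise and $I=\int_0^{\ln m}dt/\varphi(t)$, we have $R\ge\Omega(I/\log(2+I))-O(\log\log m)$.*

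We work in a model that is easier for the algorithm. Each machine is independently *hidden* with probability $e^{-\varphi(\ln w_i)}$. The algorithm learns which machines are hidden and the exact weights of all the others. It can then simulate $\hat w$, by sampling from $\nu$ for a hidden machine and from the normalization of $P_z-e^{-\varphi(z)}\nu$ for a visible one. Lower bounds in this model therefore apply to all $\varphi$-masking noise.

### 6.1 Tournament Lower Bound

**Lemma 6.1.** *Let $\ell\ge1$ be an integer with $2^\ell\le m$.*

*(a) $R\ge\frac1{2e}\sum_{a=1}^{\ell}e^{-\varphi(a)}$.*

*(b) If $2^\ell(\varphi(\ell)+1)\le\ln m$, then $R\ge\ell/4$.*

*Proof.* Place $2^\ell$ machines in a knockout bracket. In each match a fair coin decides which side advances. Round by round, each match releases a job whose neighborhood is its two players. A loser of round $h$ has weight $2^{\ell-h+1}$, and the champion has weight $1$.

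Giving each job to the loser shows that $\mathrm{OPT}=1$. Under $x$, a loser of round $h$ receives at most $2^{g-h}$ in round $g\le h$. The same holds for the champion with $h=\ell+1$. So the weights are $2$-feasible.

Consider a match in round $h$ between hidden machines. Flipping its coin exchanges their weights. It preserves the probability of the hidden set, and everything the algorithm sees through round $h$. Given this view, the two players are equally likely to become champion. So the champion's expected share in round $h$ is at least half the probability that it and its opponent are both hidden. That probability is at least $e^{-1}e^{-\varphi(\ell-h+1)}$, which proves (a).

For (b), use $\lfloor m/2^\ell\rfloor\ge me^{-2^\ell}$ independent brackets. Each is entirely hidden with probability at least $e^{-2^\ell\varphi(\ell)}$. So with probability at least $1-1/e$, some bracket is entirely hidden. The champion of the first such bracket has expected load $\ell/2$. ∎

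**Remark 6.1.** Independence cannot be dropped from Theorem 1.1. Take $n$ brackets of size $n=\Theta(\sqrt m)$. Set all predictions to $1$ in one random bracket, and leave the others exact. Then $\mathbb E[\eta_i]\le2$ for every $i$, yet the expected makespan is $\Omega(\log m)$. A single bracket of overwritten machines likewise shows that the $\log b$ term in Theorem 1.2 is needed.

### 6.2 Hub Lower Bound

When hidden machines are rare they seldom meet in a tournament. The next instance instead surrounds one hidden machine with many decoys.

**Lemma 6.2.** *Suppose $[0,\ln(m/2)]$ contains $\ell\ge1$ intervals with disjoint interiors, and each interval $[z',z]$ satisfies $z-z'\ge\varphi(z)+\ln(4\ell)$. Then $R\ge\ell/(4e)$.*

*Proof.* Let $z_0>\dots>z_{\ell-1}$ be the right endpoints, let $z_\ell=0$, and put $n_h=\lfloor e^{z_h}\rfloor$. Then $n_\ell=1$ and
$$n_{h-1}\ge2\ell\,e^{\varphi(z_{h-1})}\,n_h.\tag{6.1}$$

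Fix a set $A_0$ of $n_0$ *contestants*. Choose a uniformly random chain $A_0\supset\dots\supset A_\ell$ with $|A_h|=n_h$. The members of $A_{h-1}\setminus A_h$ are the *losers* of round $h$, and the member of $A_\ell$ is the *champion*. For each round $h=1,\dots,\ell$, reserve a set $H_h$ of $n_h$ further machines, called *hubs*. This uses at most $2n_0\le m$ machines.

In round $h$, for each $u\in A_{h-1}$ in order of index, release a job with neighborhood $\{u\}\cup H_h$. The losers can take their own jobs of that round and the hubs can take the other $n_h$, so $\mathrm{OPT}=1$.

Give the losers of round $h$ weight $n_{h-1}$. Give the champion and the hubs weight $1$. Under $x$, a hub receives at most $1$ from the losers' jobs and at most $1$ from the others. A contestant of weight $n_{h-1}$ receives at most $\min\{1,n_{h-1}/n_g\}$ in round $g\le h$, and these terms sum to at most $3$. So the weights are good.

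Call round $h$ *crowded* if at least $\ell n_h$ of its losers are hidden. By (6.1), the number of hidden losers is binomial with mean at least $\ell n_h$. A median of a binomial is at least the floor of its mean [9], so each round is crowded with probability at least $1/2$. Independently, the champion is hidden with probability $1/e$.

Condition on the hidden set and the visible weights. This determines which rounds are crowded and whether the champion is hidden. The hidden contestants fill the remaining roles uniformly at random. Suppose the champion is hidden and $c$ rounds are crowded, and let $\Lambda$ be the makespan.

The jobs through round $h$ reveal only $A_0,\dots,A_{h-1}$. Given these sets, the champion is uniform among the hidden members of $A_{h-1}$. In a crowded round there are at least $\ell n_h$ of them, and the hubs absorb at most $n_h\Lambda$ of their jobs' volume. The champion's expected share in that round is thus at least $1-\mathbb E[\Lambda]/\ell$. Summing over crowded rounds,
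$$\mathbb E[\Lambda]\ge c\,(1-\mathbb E[\Lambda]/\ell)\ge c-\mathbb E[\Lambda],$$
so $\mathbb E[\Lambda]\ge c/2$. Removing the conditioning gives $\mathbb E[\Lambda]\ge\ell/(4e)$. ∎

*Proof of Theorem 6.1.* Assume $I\ge1$. Let $L=\ln(m/2)$ and $\lambda=1+\ln(4\lceil I\rceil)$. Consider $z=2^{-a}L$ for $a=0,\dots,\lceil\log_2L\rceil$. The block $[z/2,z]$ holds
$$\Big\lfloor\frac{z}{2\lambda\varphi(z)}\Big\rfloor\ge\frac1{2\lambda}\int_z^{2z}\frac{dt}{\varphi(t)}-1$$
intervals of length $\lambda\varphi(z)\ge\varphi(z)+\ln(4\lceil I\rceil)$. The ranges $[z,2z]$ cover $[1,\ln m]$. So there are at least $(I-1)/(2\lambda)-O(\log\log m)$ intervals in all. Keep at most $\lceil I\rceil$ of them and apply Lemma 6.2. ∎

## 7 Conclusion

When errors are independent, the value of predicted machine weights is governed by the tail of a single machine's error. Any bounded moment gives ratio $O(\log\log m)$, and this is optimal already for Gaussian noise.

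Two gaps remain. For a general profile with $D=\ln m$, our bounds differ by a factor $O(\log(2+I))$ and an additive $O(\log\log m)$. For heavy tails, our tight results require weights in a polynomial range, whereas in general we can guarantee only a range of $m^{O(\log m)}$. It is also open whether Theorem 1.1 extends to unrelated machines. There, one fast machine can shed work onto many slow ones, so the volume bounds in Lemma 5.1 no longer hold.

## A Proof of Corollary 1.1

The upper bounds use Theorem 3.1 with $b=0$. Falling back on [3] after a failure adds $O(m^{-3}\log m)$ to the expected ratio. In the lower bounds let $L=\ln(m/2)$, and note that any $\ell$ in Lemma 6.2 is at most $\ln m$.

**Gaussian noise.** Take $\psi(t)=1+t^2/(2\sigma^2)$ and $D=\sigma\sqrt{8\ln m}$. The integral is $O(\sigma)$.

Since $(y-z)^2\le2y^2+2z^2$, the noise is $\varphi$-masking with $\nu=\mathcal N(0,\sigma^2/2)$ and $\varphi(z)=1+z^2/\sigma^2$. Lemma 6.1(a) with $\ell=\lfloor\sigma\rfloor$ gives $\Omega(\sigma)$. Lemma 6.1(b) with $\ell=\lfloor\frac12\log_2\ln m\rfloor$ gives $\Omega(\log\log m)$.

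**Laplace noise.** Take $\psi(t)=1+t/\sigma$ and $D=4\sigma\ln m$. The integral is $\sigma\ln(1+4\ln m)$.

The noise is $\psi$-masking with $\nu=P_0$. For $\sigma<4$, use Lemma 6.1(b) as above. For $\sigma\ge4$, note that $\psi(z)+\ln(4\ln m)\le2z/\sigma$ whenever $z\ge(\ln m)^{2/3}$. There are $\Omega(\log\log m)$ dyadic blocks $[z/2,z]$ with $(\ln m)^{2/3}\le z\le L$. Each holds $\lfloor\sigma/4\rfloor$ intervals of length $2z/\sigma$. Lemma 6.2 gives $\Omega(\sigma\log\log m)$.

**Density proportional to $\exp(-|t|^\beta)$.** We have $\Pr[|\xi_i|\ge t]\le C_\beta e^{-t^\beta/2}$ for a constant $C_\beta\ge1$. Clip the predictions, and take $D=\ln m$ and $\psi(t)=1+\max\{0,t^\beta/2-\ln C_\beta\}$. The integral is $O(\log^{1-\beta}m)$.

Since $|y-z|^\beta\le|y|^\beta+z^\beta$, the noise is $\varphi$-masking with $\nu=P_0$ and $\varphi(z)=1+z^\beta$. Apply Lemma 6.2 with $\lfloor L^{1-\beta}/2\rfloor$ intervals of length $2L^\beta$.

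**Random corruption.** Clip the predictions. Let $X_i=\ln m$ if $i$ is corrupted and $X_i=0$ otherwise. Take $D=\ln m$ and $\psi(t)=1+\ln(1/\varepsilon)$ for $t>0$. The integral is at most $\ln m/\ln(1/\varepsilon)$, and this quantity is at least $\ln\ln m$.

If corrupted predictions are set to $1$, the noise is $\psi$-masking. Apply Lemma 6.2 with intervals of length $1+\ln(1/\varepsilon)+\ln(4\ln m)=O(\log(1/\varepsilon))$. ∎

## B The Technical Assumptions

The first lemma uses a level-set argument in the style of [1].

**Lemma B.1.** *Every instance has good weights in $[1,\exp(O(\log^2m))]$.*

*Proof.* Start with all weights equal to $1$. While some machine has fractional load above $4\,\mathrm{OPT}$, halve its weight. This at most halves its load and decreases no other load. So every machine that has been halved keeps load above $2\,\mathrm{OPT}$.

At any moment, let $S_a$ be the set of machines halved at least $a$ times, and let $d=\lceil\log_2(2m)\rceil$. Jobs with $N(j)\subseteq S_a$ have total size at most $|S_a|\,\mathrm{OPT}$. Every other job gives each machine of $S_{a+d}$ a share of at most $1/(2m)$. All jobs together have size at most $m\,\mathrm{OPT}$. Hence
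$$2|S_{a+d}|\le|S_a|+\tfrac12|S_{a+d}|,$$
that is, $|S_{a+d}|\le\frac23|S_a|$. No machine is halved more than $O(\log^2m)$ times, so the process stops. Rescaling the weights gives the claim. ∎

**Lemma B.2.** *Algorithm 1 can be run without knowing $T$, at a constant factor loss in Theorem 3.1. Alternatively, if $T$ is known, the bound of Corollary 3.1 can be achieved without knowing $s$ or $\bar\eta$, with makespan always $O(T\log m)$.*

*Proof.* Theorem 3.1 allows the arrivals to be an adaptively chosen subsequence of the fixed job set. It therefore applies to a copy of Algorithm 1 that starts, with fresh coins, after earlier copies have failed.

For unknown $T$, use powers of two as guesses, starting from the first job's size rounded up. Double the guess and restart upon a failure, or when a job exceeds the guess. Theorem 3.1 applies to the copy that uses the least power of two at least $T$. The load bounds of the copies up to that one form a geometric series.

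For unknown $s$ and $\bar\eta$, let copy $a=0,1,\dots$ use the parameters $s=2^{-a}$ and $\ln\bar\eta=2^a\ln\ln m$. It adds load $O(2^aT\log\log m)$. By monotonicity of $L^s$ norms, its assumption holds for the true parameters once $2^a\ge\max\{1/s,\ \ln\bar\eta/\ln\ln m\}$. The first such copy succeeds with high probability, and the load bounds again sum geometrically. If $2^a\ln\ln m$ exceeds $\ln m$, switch to the algorithm of [3]. ∎
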